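\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\tp}{^{\intercal}}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\textbf{A Sharp Threshold for Identifying Joint Functional Gaussian Graphical Models under an Unknown Transformation}}
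\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint functional graphical models take the random functions at the nodes to be recorded directly, although instruments such as the EEG record mixtures of them. We ask when the graphs of $K$ subpopulations can still be determined after all the data have passed through one unknown one-to-one transformation. Any two precision matrices can be diagonalized together, so the true graphs cannot be the sparsest explanation of the data if their fractions of absent edges add up to less than two. We prove that for random graphs with common and individual edges this is the only obstruction. When the sum exceeds two, almost all precision matrices are identifiable up to relabeling the nodes and changing basis within them. This holds for arbitrary measurable transformations when $K\ge4$, and for linear ones when $K=3$. A fixed number of subpopulations therefore identifies graphs whose degrees are proportional to the number of nodes. We also give a deterministic condition on the graphs under which three subpopulations, the least possible number, suffice for arbitrary measurable transformations. For linear transformations we obtain a consistent estimator of the graphs.
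\end{abstract}

\section{Introduction}

A functional graphical model describes which of several random functions depend on each other directly. Its standard application is to electroencephalography (EEG), where each subject contributes one curve per electrode and the subjects fall into groups, such as patients and controls. An electrode, however, does not record one region of the brain. It records a superposition of many regions, and this alone creates dependence among the curves \citep{nolte}. The network of scientific interest lies behind an unknown transformation. One Gaussian population says nothing about that network, because its components can always be made independent by a change of coordinates. The goal of this paper is to find out when several subpopulations with a common structure determine it.

Let $\mathbf g=(g_1,\ldots,g_p)$ be a vector of random functions. Its graph has node set $\V=\{1,\ldots,p\}$, and a pair $jl$ is left out of the edge set $\E$ exactly when $g_j$ and $g_l$ are independent given the other components. With $K$ subpopulations there are $K$ edge sets $\E^{(1)},\ldots,\E^{(K)}$. An edge that belongs to all of them is called \emph{common}.

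For one population, \citet{qiao} estimated the graph of a Gaussian $\mathbf g$ from the zero blocks of the precision matrix of its Karhunen--Lo\`eve coefficients, and \citet{waghmare} removed the need for truncation. \citet{solea} allowed the coefficients to be Gaussian only after unknown transformations, each acting on one coefficient. Joint estimation for several populations of random vectors was developed by \citet{guo} and \citet{danaher}. \citet{moysidis} carried it over to random functions with the joint functional Gaussian graphical model (JFGGM), and proposed its extension to transformed coefficients as further work. In all of these papers it is known which part of the data belongs to which node.

When this is not known, the problem is one of source separation. Independent sources with changing variances can be recovered by joint diagonalization \citep{pham}, and \citet{montagna} showed that three environments identify a nonlinear causal graph driven by independent Gaussian sources. \citet{xu} treat linear mixtures of dependent sources whose scales change between domains. Results that let the dependence itself change need many environments. \citet{buchholz} use an intervention on every node, and \citet{lee} use of order $\log p$ multi-node interventions under linear mixing. The closest result to ours is that of \citet{zhang}; see also \citet{ng}. They show, without interventions, that the latent conditional independence graph is the sparsest graph compatible with the data, given $2p+|\E|+1$ sufficiently different environments. Their latent distributions are nonparametric, while ours are Gaussian. Their argument needs the changes between environments to span a space with one direction for each edge, so it does not apply when $K$ is small.

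In this paper we show that for the JFGGM the number of subpopulations need not grow with the number of nodes, the number of edges or the degree. Our main result, Theorem~\ref{thm:random}, locates the boundary of identifiability for random graphs. If $\mu_k$ is the probability that a pair is absent from the $k$-th graph, the boundary is
\[
\mu_1+\cdots+\mu_K=2 .
\]
For example, a graph shared by four subpopulations is identified through any one-to-one measurable transformation if its edge density is below $1/2$, and is not identified if its density is above $1/2$. Theorem~\ref{thm:sparse} gives a nonasymptotic condition under which three subpopulations suffice.

Section~2 sets up the model and states the deterministic results. Section~3 defines an estimator, and Section~4 contains the threshold and the consistency of the estimator. Section~5 specializes the results to the mixing found in EEG, and Section~6 lists what remains open. The longer proofs are in the appendices.

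\section{Methodology}

\subsection{Joint Functional Graphical Models}

We work in the setting of \citet{moysidis}. Let $\mathbb H_1,\ldots,\mathbb H_p$ be Hilbert spaces of functions, each of dimension $M\ge1$, and put $N=pM$. For $k=1,\ldots,K$, let $\mathbf g^{(k)}$ be a centered nondegenerate Gaussian element of $\oplus_j\mathbb H_j$. After fixing an orthonormal basis of each $\mathbb H_j$, we identify $\mathbf g^{(k)}$ with a vector in $\R^N$. Its precision matrix $\Omega^{(k)}$ consists of $M\times M$ blocks, and $jl\notin\E^{(k)}$ if and only if $\Omega^{(k)}_{jl}=0$. A change of basis within the nodes preserves the zero blocks, so the subpopulations may have different Karhunen--Lo\`eve bases.

Let $\LL(\E)$ be the space of symmetric $N\times N$ matrices whose off-diagonal blocks vanish outside $\E$. We write
\[
\LL_k=\LL(\E^{(k)}),\qquad \LL_0=\LL_1\cap\cdots\cap\LL_K,\qquad \LL=\LL_1\times\cdots\times\LL_K .
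\]
The parameter of the model is a list $\Omega=(\Omega^{(1)},\ldots,\Omega^{(K)})\in\LL$ of positive definite matrices, and ``almost every $\Omega$'' refers to Lebesgue measure on $\LL$. Matrix operations act on lists term by term. We denote by $e(\Omega)$ the total number of edges in the $K$ graphs of $\Omega$.

\subsection{Identifiability under an Unknown Transformation}

Suppose that in subpopulation $k$ we observe only
\begin{equation}\label{model}
\mathbf y^{(k)}=\mathscr T(\mathbf g^{(k)}),
\end{equation}
where $\mathscr T$ is an unknown one-to-one Borel map into a Polish space, the same for all $k$. The map may mix all nodes and all time points, and it need not be continuous. The numbers $p$ and $M$ are known.

An invertible matrix $B$ is \emph{block monomial} if it has one nonzero block in every block row and block column. Replacing $\Omega$ by $B\tp\Omega B$ then relabels the nodes, in the same way for all subpopulations, and changes basis within them. No data can detect this. We call two lists \emph{congruent} if they are related in this way by any real invertible $B$. A general congruence can also be absorbed into $\mathscr T$, but it tends to fill in the graphs. As in \citet{zhang}, we therefore ask whether the truth is the unique sparsest explanation of the data.

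\begin{definition}
The list $\Omega$ is \emph{identifiable} if every list $\tilde\Omega$ with $e(\tilde\Omega)\le e(\Omega)$ that produces the same $K$ distributions in \eqref{model}, through some one-to-one Borel map $\tilde{\mathscr T}$, equals $B\tp\Omega B$ for a block monomial $B$. It is \emph{linearly identifiable} if every invertible $B$ with $e(B\tp\Omega B)\le e(\Omega)$ is block monomial.
\end{definition}

Identifiability determines all $K$ graphs up to one permutation, and hence the common and the individual edges. When $\mathscr T$ is linear, linear identifiability also determines the latent functions, up to that permutation and a linear map within each node. Nothing is assumed about the competing graphs except their total size.

\begin{theorem}\label{thm:obstruction}
If $K\ge2$ and $e(\Omega)>(K-2)\binom p2$, then some list congruent to $\Omega$ has strictly fewer edges. Hence $\Omega$ is neither identifiable nor linearly identifiable.
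\end{theorem}
\begin{proof}
Choose $B$ so that $B\tp\Omega^{(1)}B$ and $B\tp\Omega^{(2)}B$ are both diagonal. The other graphs have at most $\binom p2$ edges each.
\end{proof}

In particular, two subpopulations never identify a model that has an edge. Three can be enough. Call a common edge \emph{clean} if it lies on no cycle of length three or four in the union $\UU=\E^{(1)}\cup\cdots\cup\E^{(K)}$.

\begin{condition}\label{cond:sparse}
The graph of common edges is $3$-connected, and every node is incident to at least five clean edges.
\end{condition}

The condition sets no upper bound on the degrees and no restriction on the other edges. When the graphs coincide, it holds for every $3$-connected graph of girth at least five and minimum degree at least five.

\begin{theorem}\label{thm:sparse}
Suppose $K\ge3$ and Condition~\ref{cond:sparse} holds. Then almost every $\Omega$ is identifiable and linearly identifiable.
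\end{theorem}

\section{Sample-Level Implementation}

Let $\mathscr T$ be linear, and suppose that we have $n$ independent observations from each subpopulation. They lie in a space of dimension $N$, which they span almost surely once $n\ge N$. Let $\hat\Sigma^{(k)}$ be the sample covariance matrices in any basis of this space. For a list of edge sets $\mathcal H=(\mathcal H^{(1)},\ldots,\mathcal H^{(K)})$, let $\mathcal M(\mathcal H)$ consist of the positive definite lists that are congruent to an element of $\prod_k\LL(\mathcal H^{(k)})$. We estimate the graphs by a minimizer $\hat{\mathcal H}$ of
\begin{equation}\label{score}
\inf_{\Psi\in\mathcal M(\mathcal H)}\sum_{k=1}^K\Big[\tr\big(\hat\Sigma^{(k)}\Psi^{(k)}\big)-\log\det\Psi^{(k)}\Big]+\lambda_n\sum_{k=1}^K|\mathcal H^{(k)}| .
\end{equation}
The loss is that of the JFGGM, minimized over the transformation as well. A change of basis adds a constant to it. We make no claim that \eqref{score} can be minimized in polynomial time.

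\section{Asymptotics}

We first let $p\to\infty$ with $K$ and $M$ fixed. The following model is a version, with independent pairs, of the scheme by which \citet{moysidis} generate common and individual edges.

\begin{condition}\label{cond:random}
The sets $\KK_{jl}=\{k:jl\in\E^{(k)}\}$, $j<l$, are independent and have a common distribution that does not depend on $p$. The probabilities $q=P(\KK_{jl}=\{1,\ldots,K\})$ and $q_0=P(\KK_{jl}=\varnothing)$ are positive.
\end{condition}

Put $\mu_k=P(k\notin\KK_{jl})$ and $\mu=\mu_1+\cdots+\mu_K$.

\begin{theorem}\label{thm:random}
Suppose $K\ge2$ and Condition~\ref{cond:random} holds. With probability tending to one as $p\to\infty$, the graphs have the following properties.
\begin{enumerate}
\item If $\mu>2$, almost every $\Omega$ is linearly identifiable. If in addition $K\ge4$, almost every $\Omega$ is identifiable.
\item If $\mu<2$, no $\Omega$ with these graphs is identifiable or linearly identifiable.
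\end{enumerate}
\end{theorem}

If the subpopulations share one graph of density $q$, the threshold is $q=1-2/K$. It does not depend on $M$, and for $K\ge4$ it is the same for arbitrary transformations as for linear ones.

Part 1 leaves almost no room. A linear transformation has about $p^2M^2$ unknown entries, and the absent edges supply about $\mu p^2M^2/2$ equations. To show that these equations have full rank, we order the nodes in $K$ different ways, chosen so that the equations can be shared evenly among the block columns of the transformation. Full rank gives only local uniqueness. To exclude distant solutions with other graphs, we show that they would place certain matrices of rank one in the tangent space of the model, and then prove that the tangent space does not contain them.

We now fix the graphs and let $n\to\infty$.

\begin{theorem}\label{thm:consistent}
Let the graphs be as in Theorem~\ref{thm:sparse}, or lie in the event of probability tending to one on which part 1 of Theorem~\ref{thm:random} is proved. Suppose $\lambda_n\to0$ and $n\lambda_n\to\infty$. For almost every $\Omega$ and every one-to-one linear $\mathscr T$, with probability tending to one, $\hat{\mathcal H}$ equals $(\E^{(1)},\ldots,\E^{(K)})$ up to one permutation of the nodes.
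\end{theorem}

\section{Application}

The EEG study analyzed by \citet{moysidis} has two groups, which by Theorem~\ref{thm:obstruction} is too few for a general transformation. Conduction through the head, however, is usually modeled as instantaneous: the spaces $\mathbb H_j$ coincide and $\mathbf y(t)=A\mathbf g(t)$ for an invertible $p\times p$ matrix $A$. In this case the functional nature of the data takes the place of further subpopulations.

\begin{corollary}
Put $M_*=M(M+1)/2$, and let $K\ge1$. Suppose that Condition~\ref{cond:sparse} holds and $KM_*\ge3$. Then for almost every $\Omega$, every invertible $B=B_0\otimes I_M$ with $e(B\tp\Omega B)\le e(\Omega)$ is block monomial. Thus $A$ is determined up to the order and scale of its columns. Under Condition~\ref{cond:random} with $\mu M_*>2$, the same holds with probability tending to one.
\end{corollary}
\begin{proof}
For each $k$ and each $m\le m'$, form the symmetric $p\times p$ matrix with entries $(\Omega^{(k)}_{jl})_{mm'}+(\Omega^{(k)}_{jl})_{m'm}$. Let $\Psi$ be the list of these $KM_*$ matrices. The linear map $\Omega\mapsto\Psi$ is onto the space $\LL$ of the model with scalar nodes in which each graph is repeated $M_*$ times, and it sends $B\tp\Omega B$ to $B_0\tp\Psi B_0$. For almost every $\Omega$ we have $e(B_0\tp\Psi B_0)\le M_*e(\Omega)=e(\Psi)$. The appendices prove linear identifiability for almost every element of $\LL$, whether positive definite or not, so $B_0$ is monomial.
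\end{proof}

With the values $K=2$ and $M=5$ of that study, the corollary covers shared random graphs of any density below $14/15$.

\section{Discussion}

Common structure was introduced into graphical models to make better use of a limited sample. Our results show that it also determines what the nodes are, which no amount of data from one Gaussian population can do under a general transformation.

Several questions remain. For $K=3$, nonlinear transformations are covered under Condition~\ref{cond:sparse}, but we have not proved the threshold of Theorem~\ref{thm:random} for them. The difficulty is that a smooth plane curve of high degree has many inequivalent symmetric determinantal representations \citep{beauville}. The critical case $\mu=2$ is also open. Our model keeps the finite-dimensional function spaces of the JFGGM and has no measurement error. Finally, it would be valuable to have an efficient algorithm, and sample size bounds that let $p$ grow with $n$.

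\appendix

\section{A criterion for linear identifiability}

Latin subscripts denote nodes and Greek subscripts denote coordinates of $\R^N$. Let $\DD$ be the algebra of block diagonal matrices, which has dimension $pM^2$. For a square $X$ and a symmetric $W$, put $X\cdot W=X\tp W+WX$. Let $W^{[k]}$ be the list with $W$ in position $k$ and zeros elsewhere, and let
\[
\TT=\LL+\{X\cdot\Omega:X\in\R^{N\times N}\}.
\]
Note that $X\cdot\Omega\in\LL$ when $X\in\DD$.

We use two standard principles. The first is \emph{specialization}. If a homogeneous linear system has coefficients that are polynomials in a parameter, and has only the zero solution at one parameter value, then the same is true on an open set of full measure. That value need not be positive definite. The second is \emph{selection}. If a semialgebraic system has a solution for a set of parameters of positive measure, then on some open set a solution can be chosen as a smooth function of the parameter. For this, and for the dimension theory of semialgebraic sets, see \citet{bcr}.

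Consider two properties of $\Omega\in\LL$.
\begin{itemize}
\item[(R)] Let $A$ be a union of two cliques of the common graph, and let the symmetric matrix $W$ vanish outside $A\times A$. If $X\cdot\Omega-W^{[k]}\in\LL$ for some $k$, then $X\in\DD$, and hence $W\in\LL_k$.
\item[(S)] If $b\in\R^N$ and $(bb\tp)^{[k]}\in\TT$ for all $k$, then $bb\tp\in\LL_0$.
\end{itemize}
The next lemma derives global uniqueness by comparing tangent spaces. This idea is borrowed from generic global rigidity \citep{connelly} and tensor identifiability \citep{chiantini}.

\begin{lemma}\label{lem:criterion}
If (R) and (S) hold for almost every $\Omega\in\LL$, then almost every $\Omega\in\LL$ is linearly identifiable.
\end{lemma}
\begin{proof}
Suppose not. There are finitely many lists of graphs. By selection, one of them, with space $\tilde\LL$ and $\dim\tilde\LL\le\dim\LL$, admits a smooth invertible $B=B(\Omega)$ on an open set such that $B\tp\Omega B\in\tilde\LL$ and $B$ is never block monomial. Fix a point of this set at which (R) and (S) hold. Put
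\[
\LL'=B^{-\intercal}\tilde\LL B^{-1},\qquad \TT'=\LL'+\{X\cdot\Omega:X\in\R^{N\times N}\}.
\]
Differentiating in a direction $\dot\Omega\in\LL$ gives $\dot\Omega+(\dot BB^{-1})\cdot\Omega\in\LL'$. Hence $\TT\subseteq\TT'$.

By (R) with $W=0$, we have $\dim\TT=\dim\LL+N^2-pM^2$. Since $X\cdot\Omega\in\LL'$ for all $X\in B\DD B^{-1}$, we also have $\dim\TT'\le\dim\LL'+N^2-pM^2$. It follows that $\TT'=\TT$ and $\dim\LL'=\dim\LL$. In particular $\LL'\subseteq\TT$.

Let $b_1,\ldots,b_N$ be the columns of $B^{-\intercal}$. Each factor $\LL'_k$ is spanned by matrices $b_\alpha b_\beta\tp+b_\beta b_\alpha\tp$, and it contains all those with $\alpha=\beta$. By (S), each $b_\alpha$ is supported on a clique of the common graph. By (R), $\LL'_k\subseteq\LL_k$, and so $\LL'=\LL$. Applying (R) once more gives $B\DD B^{-1}=\DD$. Thus $B$ permutes the minimal invariant subspaces of $\DD$, which are the $p$ coordinate blocks. So $B$ is block monomial, a contradiction.
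\end{proof}

\section{From arbitrary to linear transformations}

Write $\Omega(x)=\sum_kx_k\Omega^{(k)}$ and $f(x)=\det\Omega(x)$. The first step uses the Hellinger transform of a statistical experiment \citep{lecam}.

\begin{lemma}\label{lem:hellinger}
If $\Omega$ and $\tilde\Omega$ produce the same distributions in \eqref{model}, then $\det\tilde\Omega(x)=f(x)$ for all $x$ after $\tilde\Omega$ is multiplied by a positive constant.
\end{lemma}
\begin{proof}
A one-to-one Borel map between Polish spaces is a Borel isomorphism onto its image. It therefore preserves $\int\prod_k(dP_k)^{x_k}$ for $x$ in the probability simplex. For the latent Gaussian distributions this integral is $f(x)^{-1/2}\prod_k(\det\Omega^{(k)})^{x_k/2}$. So on the simplex the rational function $\det\tilde\Omega(x)/f(x)$ is the exponential of a linear function, which forces it to be constant. Homogeneity extends this to all $x$.
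\end{proof}

We must pass from equal determinants to congruence. \citet{brassil} study this question for unrestricted symmetric matrices in general position, but our lists lie in a proper subspace. Call $\Omega$ \emph{regular} if the following holds for every set of three or four subpopulations and every nonzero complex $x$ supported on it: the quadratic forms $\Omega^{(k)}$ of that set, restricted to $\ker\Omega(x)$, span all quadratic forms on this kernel. Equivalently, $x\mapsto\Omega(x)$ is transversal to the manifolds of symmetric matrices of fixed rank. Since $x$ gives a linear relation among the restricted forms, the kernel then has dimension at most one for three subpopulations and at most two for four.

\begin{lemma}\label{lem:regular}
If $p\ge5$ and the common graph is $3$-connected, almost every $\Omega$ is regular.
\end{lemma}
\begin{proof}
We may take $K\le4$. We work over $\CC$. The exceptional set is constructible, so if it is null it lies in a proper algebraic subset, and its real points are null too. Call two coordinates adjacent if their nodes coincide or form a common edge. This graph on the coordinates is also $3$-connected.

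Let $\Gamma$ be any graph containing the common graph, and let $Z\subset\LL(\Gamma)$ consist of the matrices that annihilate a vector $u\ne0$ with at least three zero coordinates. If $u$ has support $P$, then the set $\partial P$ of outside neighbors of $P$ has at least three elements. The equations $(Eu)_\alpha=0$, $\alpha\in P\cup\partial P$, are linearly independent in $E\in\LL(\Gamma)$. Indeed, for $\alpha\in P$ the entry $E_{\alpha\alpha}$ occurs in equation $\alpha$ only, and the equations with $\alpha\in\partial P$ involve disjoint nonempty sets of entries. Up to scale, $u$ has $|P|-1$ parameters, so $Z$ has codimension at least four.

For fixed $x\ne0$, the map $\Omega\mapsto\Omega(x)$ is onto a space $\LL(\Gamma)$ that depends only on the support of $x$. Up to scale, $x$ has at most three parameters. Hence for almost every $\Omega$, no $\Omega(x)$ has a null vector with three zero coordinates.

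Consider a singular matrix with no such null vector. Let the columns of $U\in\CC^{N\times r}$ be a basis of its kernel. Any three rows $u_\alpha$ of $U$ span $\CC^r$, so $r\le3$. We claim that $E\mapsto U\tp EU$ maps $\LL_0$ onto the symmetric $r\times r$ matrices. Otherwise some symmetric bilinear form $Q\ne0$ satisfies $Q(u_\alpha,u_\beta)=0$ whenever $\alpha$ and $\beta$ are equal or adjacent. This is impossible for $r=1$. For $r=2$, all rows would lie on two lines through the origin, each containing at most two rows, although $N\ge5$. For $r=3$, three adjacent pairs would give three distinct projective lines inside the conic $Q=0$. This proves the claim.

So $(x,\Omega)\mapsto\Omega(x)$ is transversal to the manifolds of fixed rank on the open set where $\Omega(x)$ has no null vector with three zeros. The parametric transversality theorem completes the proof.
\end{proof}

Let $K\in\{3,4\}$, let $\Omega$ be regular, and suppose $\det\tilde\Omega(x)=f(x)$. The gradient of $f$ is nonzero wherever $\Omega(x)$ has corank one. Hence the cone $S=\{f=0\}\subset\CC^K$ is singular only at the origin if $K=3$, and along finitely many lines if $K=4$. It follows that $f$ is irreducible and, by Serre's criterion, that $S$ is normal. At a smooth point of $S$ both matrices have corank one, so
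\[
\adj\Omega(x)=vv\tp,\qquad \adj\tilde\Omega(x)=\tilde v\tilde v\tp ,
\]
where $v$ and $\tilde v$ are nonzero, locally holomorphic, and determined up to sign.

\begin{lemma}\label{lem:branch}
In this situation, let $\Omega$ and $\tilde\Omega$ be positive definite. If $v\tilde v\tp$ has a single-valued holomorphic branch on the smooth part of $S$, then $\Omega$ and $\tilde\Omega$ are congruent.
\end{lemma}
\begin{proof}
The branch is homogeneous of degree $N-1$. By normality it extends holomorphically to $S$, so it is the restriction of a matrix $C(x)$ of forms of degree $N-1$. Since $\Omega(x)C(x)$ vanishes on $S$, it equals $f(x)P$ for a constant matrix $P$. Thus $C=\adj\Omega(x)P$ and $\tilde v=\pm P\tp v$. The matrix $\adj\tilde\Omega(x)-P\tp\adj\Omega(x)P$ vanishes on $S$ and has degree $N-1$, so it is zero. Therefore $P$ is invertible and $\tilde\Omega=P^{-1}\Omega P^{-\intercal}$.

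It remains to make $P$ real. After real congruences we may assume $\Omega^{(1)}=\tilde\Omega^{(1)}=I$. The lists are then similar over $\CC$, and hence over $\R$. The orthogonal factor in the polar decomposition of a real similarity between symmetric lists is again a similarity between them.
\end{proof}

The next proof uses the double cover attached to the singular points of a symmetric determinantal surface, as in \citet{catanese}.

\begin{lemma}\label{lem:four}
Let $K\ge4$, let $\Omega$ and $\tilde\Omega$ be positive definite, and let $\Omega$ be regular. If $\det\tilde\Omega(x)=f(x)$, then $\tilde\Omega$ is congruent to $\Omega$.
\end{lemma}
\begin{proof}
First let $K=4$, and let $\bar S$ be the surface $f=0$ in projective $3$-space. Near a point of corank two, a Schur complement reduces either matrix, by a holomorphic congruence, to
\[
\begin{pmatrix}z_1&z_2\\z_2&z_3\end{pmatrix}\oplus I .
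\]
Transversality at this point means that $z_1,z_2,z_3$ are local coordinates, which holds exactly when the point is an ordinary double point of $\bar S$. Thus the singular points of $\bar S$ are ordinary double points, and they are the points where $\Omega(x)$ has corank two.

A point where $\tilde\Omega(x)$ has corank at least two is singular on $\bar S$. Its corank is then exactly two, and $\tilde\Omega$ is transversal there. The variety of symmetric matrices of corank at least two has codimension three. By B\'ezout's theorem, each of the two projective $3$-spaces meets it in as many points as its degree. Hence $\tilde\Omega(x)$ has corank two at every singular point of $\bar S$.

By homogeneity, the two values of $v\tilde v\tp$ define a double cover of the smooth part of $\bar S$. A punctured neighborhood of a double point has fundamental group $\mathbb Z/2$. Writing $(z_1,z_2,z_3)=(\sigma^2,\sigma\tau,\tau^2)$ shows that its generator changes the sign of $v$. For the same reason it changes the sign of $\tilde v$, so it preserves $v\tilde v\tp$. The cover therefore extends to an unramified cover of $\bar S$. Every surface in complex projective $3$-space is simply connected, by the Lefschetz theorem \citep{dimca}. So the cover is trivial and Lemma~\ref{lem:branch} applies.

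For $K>4$, let $B_k$ be a congruence for the subpopulations $1,2,3,k$. We may assume $\Omega^{(1)}=I$. Then $B_kB_4^{-1}$ is orthogonal and commutes with $\Omega^{(2)}$ and $\Omega^{(3)}$. A proper complex eigenspace of it would factor the determinant of the first three subpopulations, which is irreducible. Hence $B_k=\pm B_4$, and $B_4$ serves for all $k$.
\end{proof}

For $K=3$ the determinant alone is not enough, and we use the sparsity of $\tilde\Omega$. We need a stronger form of (S).
\begin{itemize}
\item[(S$'$)] If $W$ is symmetric and $X_k\cdot\Omega-W^{[k]}\in\LL$ for $k=1,2,3$, then $X_1,X_2,X_3\in\DD$.
\end{itemize}
We also need two consequences of the resolution of \citet{jozefiak} for the submaximal minors of a symmetric matrix. Suppose that $K=3$ and $\Omega(x)$ has corank at most one for all complex $x\ne0$. First, $W\mapsto\tr(\adj\Omega(x)W)$ is a bijection from symmetric matrices to forms of degree $N-1$. Second, a list $U$ of symmetric matrices satisfies $\tr(\adj\Omega(x)U(x))\equiv0$ if and only if $U=X\cdot\Omega$ with $\tr X=0$, and this $X$ is unique.

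\begin{lemma}\label{lem:three}
Let $K=3$ and $p\ge5$, and let the common graph be $3$-connected. Suppose that (R) and (S$'$) hold on an open set of full measure. Then for almost every positive definite $\Omega$, every positive definite $\tilde\Omega$ with $e(\tilde\Omega)\le e(\Omega)$ and $\det\tilde\Omega(x)=f(x)$ is congruent to $\Omega$.
\end{lemma}
\begin{proof}
We first note that, on an open set of full measure,
\begin{equation}\label{free}
F\in\DD\ \text{ and }\ F\cdot\Omega^{(3)}=0\quad\Longrightarrow\quad F=0 .
\end{equation}
Indeed, specialize the diagonal blocks to $I$ and the edge blocks to a diagonal matrix $\Lambda$ with distinct positive entries. The blocks $F_{jj}$ are then skew-symmetric, and $F_{ii}\Lambda=\Lambda F_{jj}$ along every edge, in both directions. So $F_{ii}$ commutes with $\Lambda^2$ and must vanish.

Suppose that the lemma fails. Selection gives a space $\tilde\LL$ with $\dim\tilde\LL\le\dim\LL$ and a smooth family of counterexamples $\tilde\Omega\in\tilde\LL$, indexed by $\Omega$ in an open set. We may assume that (R), (S$'$), \eqref{free} and regularity hold throughout this set. Fix one of its points. The curve $f=0$ is smooth, so the facts stated before the lemma apply near both $\Omega$ and $\tilde\Omega$.

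Let $\delta$ send a list to its determinant polynomial. By (R), the differential of $\delta$ on $\LL$ has rank $\dim\LL-pM^2+1$. On $\tilde\LL$ its rank near $\tilde\Omega$ is at most $\dim\tilde\LL-pM^2+1$. The chain rule applied to $\delta(\Omega)=\delta(\tilde\Omega)$ shows that the ranks agree at these two points, and hence nearby. So $\delta$ maps a neighborhood of $\tilde\Omega$ in $\tilde\LL$ onto a manifold, and it maps a neighborhood of $\Omega$ in $\LL$ submersively into that manifold.

Put $h(x)=(\adj\tilde\Omega(x))_{\alpha\alpha}$ for a fixed coordinate $\alpha$. Adding $t_k$ to the entry $\tilde\Omega^{(k)}_{\alpha\alpha}$, $k=1,2,3$, changes $f$ into $f+\langle t,x\rangle h$. Consequently there is a smooth family $\Omega_t\in\LL$, for small $t\in\R^3$, with
\[
\Omega_0=\Omega,\qquad\det\Omega_t(x)=f(x)+\langle t,x\rangle h(x).
\]
Define $W_t$ by $h=\tr(\adj\Omega_t(x)W_t)$. Differentiating in $t_k$ gives
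\[
\partial_k\Omega_t=W_t^{[k]}+X_k\cdot\Omega_t
\]
with $X_k$ traceless and smooth in $t$. By (S$'$), $X_k\in\DD$. Equality of mixed partial derivatives now reads
\[
(\partial_2W_t-X_2\cdot W_t)^{[1]}-(\partial_1W_t-X_1\cdot W_t)^{[2]}+F\cdot\Omega_t=0,
\]
where $F=\partial_2X_1-\partial_1X_2+X_2X_1-X_1X_2\in\DD$. The third component and \eqref{free} give $F=0$. The second component then gives $\partial_1W_t=X_1\cdot W_t$.

Along the $t_1$-axis, solve $\partial_1D=-X_1D$ with $D(0)=I$. Then $\det D=1$, $D\tp W_tD=W_0$ and $D\tp\Omega_t^{(1)}D=\Omega^{(1)}+t_1W_0$. Thus $\det(\Omega^{(1)}+t_1W_0)$ is affine in $t_1$, with slope $h(1,0,0)>0$. Since $\Omega^{(1)}$ is positive definite, $W_0=bb\tp$ for some $b$.

On $S$ we therefore have $(b\tp v)^2=h=\tilde v_\alpha^2$, and $h$ vanishes on no open subset of $S$. The requirement $b\tp v=\tilde v_\alpha$ selects a single-valued branch of $v\tilde v\tp$. By Lemma~\ref{lem:branch} the lists are congruent, a contradiction.
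\end{proof}

\section{Proving Theorem~\ref{thm:sparse}}

\begin{lemma}\label{lem:clean}
If $K\ge3$ and Condition~\ref{cond:sparse} holds, then (R) and (S$'$) hold on an open set of full measure.
\end{lemma}
\begin{proof}
We use the first three subpopulations and specialize them as follows. Choose vectors $d_i\in\R^3$ for the nodes and $w_{ia}=w_{ai}\in\R^3$ for the clean edges, in general position, and put $w_{ia}=0$ for all other pairs. Let $\Omega^{(k)}_{ii}=d_{ik}I_M$ and $\Omega^{(k)}_{ia}=\epsilon w_{ia,k}I_M$. Square brackets denote determinants of three vectors.

\emph{Property (S$'$).} Put $X=X(c)=\sum_kc_kX_k$ for $c\in\R^3$. For distinct $i,j$ with $ij\notin\UU$, the hypothesis gives the following equation between triples of blocks:
\[
d_iX_{ij}+d_jX_{ji}\tp+\epsilon\sum_a\big(w_{ia}X_{aj}+w_{ja}X_{ai}\tp\big)=cW_{ij}.
\]
The unknowns are these $W_{ij}$ and the off-diagonal blocks of the $X_k$. Substitute $Y_{aj}=\epsilon X_{aj}$ for $aj\in\UU$ and let $\epsilon\to0$. It suffices to show that the limiting system has only the zero solution. Its inner product with $d_i\times d_j$ is
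\begin{equation}\label{limit}
\sum_{a:\,aj\in\UU}[w_{ia},d_i,d_j]\,Y_{aj}+\sum_{a:\,ai\in\UU}[w_{ja},d_i,d_j]\,Y_{ai}\tp=[c,d_i,d_j]\,W_{ij}.
\end{equation}
Once every $Y_{aj}$ vanishes, so does every $W_{ij}$, and then so does every remaining $X_{ij}$, because $d_i$ and $d_j$ are independent.

Fix $a$, and put $\gamma_{ij}=[w_{ia},d_i,d_j]$. Let $ai$ be clean and let $aj\in\UU$, $j\ne i$. Then $ij\notin\UU$, and $a$ is the only node adjacent to both $i$ and $j$. So \eqref{limit} becomes
\begin{equation}\label{star}
\gamma_{ij}Y_{aj}(c)-\gamma_{ji}Y_{ai}(c)\tp=[c,d_i,d_j]\,W_{ij}.
\end{equation}
Label four clean neighbors of $a$ as $1,\ldots,4$. Write $\sum_{j\le4}\lambda_jd_j=0$ with all $\lambda_j\ne0$, and put $H_j=\lambda_jY_{aj}(d_j)$. Taking $c=d_j$ in \eqref{star} gives $\lambda_jY_{ai}(d_j)=(\gamma_{ij}/\gamma_{ji})H_j\tp$. Since $Y_{ai}(c)$ is linear in $c$,
\[
H_i+\sum_{j\ne i}G_{ij}H_j\tp=0,\qquad G_{ij}=\gamma_{ij}/\gamma_{ji},\quad G_{ii}=0 .
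\]
The symmetric and skew-symmetric parts of the $H_i$ vanish if $I+G$ and $I-G$ are invertible.

Both determinants are nonzero rational functions of $(d,w)$. To see this, take $d_1+\cdots+d_4=0$ with any three of the vectors independent. Then $(\gamma_{ij})$ can be any matrix with zero diagonal and zero row sums. For the entries $(\gamma_{12},\gamma_{13},\gamma_{14},\gamma_{23},\gamma_{24},\gamma_{34})$, the symmetric choice $(1,1,-2,-2,1,1)$ gives $I-G=2I-\mathbf 1\mathbf 1\tp$. The skew-symmetric choice $(1,1,-2,2,-1,3)$ gives $I+G=2I-\mathbf 1\mathbf 1\tp$. This matrix is invertible.

Hence $Y_{ai}=0$ for $i\le4$. For any other neighbor $j$ of $a$, \eqref{star} gives $Y_{aj}(d_i)=0$ for $i\le4$, so $Y_{aj}=0$.

\emph{Property (R).} Let $A=C\cup C'$ be a union of two cliques, and let $\UU^+$ consist of $\UU$ and all pairs within $A$. The same limit gives \eqref{limit} with $\UU^+$ in place of $\UU$ and with right side zero. A node $a$ has at most one clean neighbor in any clique, so it has three clean neighbors outside $A$, say $1,2,3$. For $i,j\notin A$, equation \eqref{star} is unchanged apart from its right side. Going around the three neighbors gives
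\[
Y_{a1}=\frac{\gamma_{21}\gamma_{32}\gamma_{13}}{\gamma_{12}\gamma_{23}\gamma_{31}}\,Y_{a1}\tp .
\]
The six factors vary freely, so in general position the ratio is not $\pm1$. Thus $Y_{a1}=0$, and \eqref{star} gives $Y_{aj}=0$ for all $j\notin A$.

Now let $j\in A$, say $j\in C'$. For each $i\notin A$ with $ij\notin\UU$ we are left with
\[
\sum_{a:\,aj\in\UU^+}[w_{ia},d_i,d_j]\,Y_{aj}=0 .
\]
At most one clean neighbor of $a$ is adjacent to $j$ in $\UU$, so every unknown occurs in at least two of these equations. Each $i$ has at most one clean neighbor in $C$ and at most one that is adjacent to $j$ in $\UU$, so every equation contains at most two unknowns. By Hall's theorem, the unknowns can be matched to distinct equations. No $i$ is among the $a$'s, so the nonzero coefficients vary independently. The system therefore has full column rank in general position.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
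Lemma~\ref{lem:clean} applies to any three subpopulations, and (S$'$) for all triples implies (S). Lemma~\ref{lem:criterion} gives linear identifiability. By Lemmas~\ref{lem:hellinger}, \ref{lem:regular}, \ref{lem:four} and \ref{lem:three}, for almost every $\Omega$ every competing list is congruent to $\Omega$. Identifiability follows.
\end{proof}

\section{Proving Theorem~\ref{thm:random}}

Assume $\mu>2$, so that $K\ge3$. Fix $\eta>0$ with
\[
(1-2\eta)\mu/2>1+4\eta,\qquad \mu-1-3K\eta>1+\eta,\qquad 3\eta<qq_0 .
\]
Fix an integer $R>2M/\{\eta\mu_1(1-\mu_1)\}$, and put
\[
\rho_0=R+4RM,\quad r=2\rho_0+1,\quad s=\lceil\log^2p\rceil,\quad A_0=\{1,\ldots,\lfloor\eta p\rfloor\}.
\]
With probability tending to one, the graphs have the following two properties.
\begin{itemize}
\item[(G1)] For any disjoint sets $B_1,\ldots,B_s,B_1',\ldots,B_s'$ of at most $r$ nodes each, some $B_t$ and $B'_{t'}$ are completely joined by common edges, and some $B_t$ and $B'_{t'}$ have no edge of $\UU$ between them.
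\item[(G2)] Uniformly over distinct nodes $j_1,\ldots,j_r$, the empirical distribution of $(\KK_{aj_1},\ldots,\KK_{aj_r})$ over the other nodes $a$ is within $o(1)$ of the product distribution. The same holds over the other nodes $a\in A_0$.
\end{itemize}
Indeed, (G1) fails with probability at most $2(p+1)^{2rs}(1-\min(q,q_0)^{r^2})^{s^2}$, and (G2) follows from Hoeffding's inequality and a union bound. We assume both from now on, and take $p$ large.

\subsection{Balanced orders}

For total orders $\prec_1,\ldots,\prec_K$, an element $j$ of a set $I$, and a nonempty set $S$, write
\[
I_k(j,S)=\{i\in I:\ j\prec_ki\preceq_ka\text{ for some }a\in S\}.
\]
The orders below come from uniform variables with a constant weighted sum, an instance of joint mixability \citep{wang}.

\begin{lemma}\label{lem:orders}
There is $c>0$ such that, as $m\to\infty$, there exist a set $I$ with $(1-o(1))m\le|I|\le m$ and $K$ total orders on $I$ satisfying
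\[
\sum_k\mu_k|I_k(j,S)|\ge\max\Big\{(1-o(1))\frac\mu2|S|,\ cm^{1/4}\Big\}
\]
uniformly over $j\in I$ and nonempty $S\subseteq I\setminus\{j\}$.
\end{lemma}
\begin{proof}
Since $\mu_k<1<\mu/2$, there is a nondegenerate plane polygon with side lengths $\mu_1,\ldots,\mu_K$. So there are unit vectors $v_k$ that span $\R^2$ and satisfy $\sum_k\mu_kv_k=0$. Let $\xi_1,\ldots,\xi_m$ be the projections to the plane of independent uniform points on the unit sphere of $\R^3$, and put $u_k(i)=\langle v_k,\xi_i\rangle$. By Archimedes' theorem, $u_k(i)$ is uniform on $[-1,1]$. Moreover,
\begin{equation}\label{balance}
\sum_k\mu_ku_k(i)=0 .
\end{equation}

Let $h=m^{-3/4}$, and discard every point that lies within distance $h$ of an earlier one. The density of $\xi_i$ is proportional to $(1-|\xi|^2)^{-1/2}$, so any disc of radius $h$ has probability $O(h^{3/2})$. Divide $[-1,1]$ into equal cells of length $w\sim h/\log m$. By Chernoff's bound, with probability tending to one, each cell receives $(1+o(1))mw/2$ of the values $u_k(i)$, for every $k$. Then $O(mh)$ values lie within $h$ of any cell.

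As long as the earlier points obey this last bound, the next point falls in a given cell and is discarded with conditional probability $O(mh^{5/2})$. Up to the first violation of the bound, the number of points lost from the cell is thus dominated by a binomial variable with mean $O(m^{1/8})=o(mw)$. Another union bound shows that there is an outcome in which every cell retains $(1+o(1))mw/2$ values.

Let $I$ be the set of retained points, and let $\prec_k$ order them by $u_k$. Any subinterval of $[-1,1]$ of length $\ell$ contains between $(1-o(1))m(\ell-2w)/2$ and $(1+o(1))m(\ell+2w)/2$ of their values. Put
\[
u_k^*=\max_{a\in S}u_k(a),\qquad\Lambda=\sum_k\mu_k(u_k^*-u_k(j))_+ .
\]
For any $a\in S$ we have $\Lambda\ge\frac12\sum_k\mu_k|\langle v_k,\xi_a-\xi_j\rangle|\ge c'h$ with a constant $c'>0$. So $w=o(\Lambda)$, and
\[
\sum_k\mu_k|I_k(j,S)|\ge(1-o(1))m\Lambda/2 .
\]
This gives the bound $cm^{1/4}$.

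The $t$-th largest value of $u_k$ on $S$ is at most $u_k^*-(2-o(1))t/m+2w$. Hence the mean $\bar u_k$ of $u_k$ on $S$ satisfies $u_k^*-\bar u_k\ge(1-o(1))|S|/m-2w$. By \eqref{balance},
\[
\Lambda\ge\sum_k\mu_k(u_k^*-u_k(j))=\sum_k\mu_k(u_k^*-\bar u_k)\ge(1-o(1))\mu|S|/m-2\mu w .
\]
This gives the other bound.
\end{proof}

\subsection{Local uniqueness}

Call a set $A$ of nodes \emph{thin} if $|A\setminus A_0|\le\log^3p$.

\begin{lemma}\label{lem:rigid}
With probability tending to one, the following holds for almost every $\Omega\in\LL$. If $A$ is thin, the symmetric matrix $W$ vanishes on $A^c\times A^c$, and $X\cdot\Omega-W^{[l]}\in\LL$ for some $l$, then $X\in\DD$.
\end{lemma}
\begin{proof}
We may assume $A\supseteq A_0$. There are at most $(p+1)^{\log^3p}$ such thin sets. For each, choose independently of the graphs a set $I\subseteq A^c$ with $|I|\ge(1-2\eta)p$ and orders as in Lemma~\ref{lem:orders}. Extend each order to $\V$ by placing the other nodes above $I$. For $j\in I$ and nonempty $S\subseteq\V\setminus\{j\}$,
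\begin{equation}\label{template}
\sum_k\mu_k|I_k(j,S)|\ge\max\{(1+3\eta)|S|,\ c_1p^{1/4}\}
\end{equation}
for a constant $c_1>0$. When $S\not\subseteq I$, this follows from the lemma applied to $I\setminus\{j\}$.

\emph{Step 1: a matching.} Fix $j\in I$. Call $(k,i)$ an \emph{equation} if $i\in I$, $j\prec_ki$ and $ij\notin\E^{(k)}$. Link a node $a\ne j$ to this equation if $i\prec_ka$ and $ia$ is a common edge. Let $\nu(S)$ count the equations $(k,i)$ with $i\in I_k(j,S)$.

By Hoeffding's inequality, outside an event of probability $e^{-c_2p^{1/5}}$ for some $c_2>0$, two things hold for all $j$. First, each of the at most $Kp^2$ sets $I_k(j,S)$ contributes at least $(1-\eta)\mu_k|I_k(j,S)|-p^{1/5}$ equations. Second, every $a\ne j$ is linked to more than $Ks$ equations; here we use \eqref{template} with $S=\{a\}$. The failure probability is small enough for a union bound over $A$. From \eqref{template} we obtain
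\[
\nu(S)\ge\max\{(1+\eta)|S|,\ c_1p^{1/4}/2\}\ge|S|+2Ks .
\]

We check Hall's condition. It is clear for $|S|\le Ks$. For larger $S$, remove the $s$ highest elements of $S$ in each order, and call the remainder $S'$. Each $i\in I_k(j,S')$ lies below the $s$ highest elements in order $k$. By (G1), fewer than $s$ such $i$ lack a common edge to one of them. Hence $S$ is linked to at least $\nu(S')-Ks\ge|S'|+Ks\ge|S|$ equations. So the nodes $a\ne j$ can be matched to distinct equations to which they are linked.

\emph{Step 2: the block columns in $I$.} Every equation $(k,i)$ of a node $j\in I$ gives
\begin{equation}\label{block}
\sum_{a\ne j}\Omega^{(k)}_{ia}X_{aj}+\sum_{a\ne i}X_{ai}\tp\Omega^{(k)}_{aj}=0 .
\end{equation}
These form a linear system in the blocks $X_{aj}$ with $j\in I$ and $a\ne j$. Let $n_k(i)$ be the position of $i$ in order $k$, counted from the top. Specialize
\[
\Omega^{(k)}_{ia}=\epsilon^{\max\{n_k(i),n_k(a)\}}\,w^{(k)}_{ia}I_M
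\]
on the common edges, with $w^{(k)}_{ia}=w^{(k)}_{ai}$, and set all other blocks to zero. Divide \eqref{block} by $\epsilon^{n_k(i)}$ and let $\epsilon\to0$. Since $n_k(j)>n_k(i)$, the second sum disappears, and we are left with
\[
\sum_{a\text{ linked to }(k,i)}w^{(k)}_{ia}X_{aj}=0 .
\]
The limiting system splits according to $j$. For each $j$ its coefficients are distinct variables, so by Step 1 it has full column rank for almost every $w$. The same is then true of the original system for small $\epsilon$, and hence for almost every $\Omega$. Thus $X_{aj}=0$ for $j\in I$ and $a\ne j$.

\emph{Step 3: the other block columns.} Fix $j\notin I$. For $k\ne l$ and $i\in I$ with $ij\notin\E^{(k)}$, relation \eqref{block} still holds, and by Step 2 it reduces to
\[
\sum_{a\ne j}\Omega^{(k)}_{ia}X_{aj}=0 .
\]
By (G2) there are at least $(\mu-1-3K\eta)p>(1+\eta)p$ such equations $(k,i)$. For every node $i$ that has an equation, assign one of them to the unknown $X_{ij}$. Let $S_0$ be the set of nodes $a\ne j$ that have none. At least $|S_0|+\eta p$ equations remain unassigned. Link $a\in S_0$ to an unassigned $(k,i)$ if $ia$ is a common edge.

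A node $i\in I$ with $\KK_{ij}=\varnothing$ has $K-1\ge2$ equations. So by (G2) each $a\in S_0$ has at least $(qq_0-3\eta)p>s$ links. By (G1), any $s$ nodes of $S_0$ are together linked to all but at most $Ks$ unassigned equations. Hall's theorem now completes the assignment.

Specialize $\Omega^{(k)}_{ia}=\Omega^{(k)}_{ai}=I_M$ whenever $(k,i)$ is assigned to $X_{aj}$, and set all other blocks to zero. No node of $S_0$ has an equation, so each assigned equation reads $X_{aj}=0$. Hence the system has only the zero solution for almost every $\Omega$.
\end{proof}

\subsection{Matrices of rank one in the tangent space}

\begin{lemma}\label{lem:span}
Attach finitely many vectors to each node, and suppose that together they span a space of dimension at most $r$. Then there are a set $A$ of at most $2sr^2$ nodes and disjoint sets $B_1,\ldots,B_{2s}\subseteq A^c$, of at most $r$ nodes each, such that the vectors of each $B_t$ span the same space as those of $A^c$.
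\end{lemma}
\begin{proof}
Start with $A=\varnothing$ and choose the sets $B_t$ one after another. If this fails before $2s$ sets are found, the unused nodes span a smaller space. Move the used nodes into $A$ and start again. There are at most $r$ restarts, since empty sets span the zero space.
\end{proof}

For a matrix $Y$ with $N$ rows, let $Y_{-A}$ be obtained by deleting the rows that belong to the nodes of $A$.

\begin{lemma}\label{lem:expand}
For almost every $\Omega\in\LL$, every $A$ with $|A|\le\log^3p$, and every $Y\in\R^{N\times\rho}$ of rank $\rho$ with $1\le\rho\le\rho_0$,
\[
\rank\big(\Omega^{(1)}Y,\ \Omega^{(2)}Y,\ \Omega^{(3)}Y\big)_{-A}>\rho .
\]
\end{lemma}
\begin{proof}
Fix $A$ and $\rho$. If the inequality fails, there is $U\in\R^{3\rho\times2\rho}$ such that $\Phi=(I_3\otimes Y)U$ has rank $2\rho$ and
\begin{equation}\label{relation}
\big(\Omega^{(1)},\Omega^{(2)},\Omega^{(3)}\big)_{-A}\,\Phi=0 .
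\end{equation}
Attach to each node its $3M$ rows of $\Phi$, and let $A'$ and $B_t$ be given by Lemma~\ref{lem:span}.

Suppose that the rows outside $A'$ do not span $\R^{2\rho}$. Then a nonzero combination of the columns of $\Phi$ is supported on $A'$. So the columns belonging to $A'$ of the first factor in \eqref{relation} are dependent. This happens only for a null set of $\Omega$. Indeed, by (G2) each node of $A'$ can be given three neighbors of its own in the common graph, outside $A\cup A'$, one for each $k$. Specializing these blocks to $I_M$, and all others to zero, makes the columns independent.

Otherwise the rows of each $B_t$ span $\R^{2\rho}$. By (G1), all but $s$ of the nodes outside $A\cup B_1\cup\cdots\cup B_s$ are completely joined by common edges to some $B_t$ with $t\le s$. For a coordinate $\alpha$ of such a node, row $\alpha$ of \eqref{relation} consists of $2\rho$ equations that are independent in the entries $\Omega^{(k)}_{\alpha\beta}$ with $\beta$ in $B_t$. These entries occur in no other row of this kind. So for fixed $(Y,U)$, the solutions $\Omega$ form a subspace of codimension at least $(2-o(1))\rho N$. The pairs $(Y,U)$ have dimension $\rho N+6\rho^2$, which is smaller. The union of these subspaces is therefore null.
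\end{proof}

\begin{lemma}\label{lem:rankone}
On the event of Lemma~\ref{lem:rigid}, (S) holds for almost every $\Omega\in\LL$.
\end{lemma}
\begin{proof}
Suppose not. By selection, on some open set there are a smooth vector $b=b(\Omega)$ that violates (S) and a smooth matrix $X=X(\Omega)$ with
\begin{equation}\label{rankone}
X\cdot\Omega-(bb\tp)^{[1]}\in\LL .
\end{equation}
Fix a point of this set at which the conclusions of Lemmas~\ref{lem:rigid} and \ref{lem:expand} hold. We write $X[P,Q]$ for the submatrix with rows $P$ and columns $Q$.

\emph{Step 1: $X$ has bounded rank modulo $\DD$.} Suppose that $X[P,Q]$ is invertible, where $P$ and $Q$ are sets of $R$ coordinates and no node meets both. Let $A_1$ consist of the nodes of $A_0$ that meet neither. For $a\in A_1$, let $\alpha(a)$ be its first coordinate. Let $P_a\subseteq P$ consist of the coordinates whose nodes are adjacent to $a$ in $\E^{(1)}$, and $Q_a\subseteq Q$ of those whose nodes are not.

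Consider the symmetric matrices $E$ supported on the positions $(\alpha(a),\beta)$, with $a\in A_1$ and $\beta\in P_a$, and their transposes. They form a subspace of $\LL_1$. The derivative of $b$ in the direction $E^{[1]}$ vanishes on a further subspace of codimension at most $N$. For such $E$, differentiating \eqref{rankone} gives
\[
\dot X\cdot\Omega+(X\cdot E)^{[1]}\in\LL .
\]
The matrix $X\cdot E$ vanishes on $A^c\times A^c$, where $A$ is the thin set formed by $A_1$ and the nodes of $P$. By Lemma~\ref{lem:rigid}, $\dot X\in\DD$, and so $X\cdot E\in\LL_1$. The columns of $E$ in $Q$ are zero, so this implies $E[\alpha(a),P_a]\,X[P_a,Q_a]=0$ for all $a\in A_1$. Counting codimensions, we obtain
\[
\sum_{a\in A_1}\rank X[P_a,Q_a]\le N=pM .
\]
Under the product distribution in (G2), the expected rank of $X[P_a,Q_a]$ is at least $\mu_1(1-\mu_1)R$. Indeed, $X[P_a,Q]$ has $|P_a|$ independent columns, and given $P_a$ each of them belongs to $Q_a$ with probability $\mu_1$. So the sum is at least $(1-o(1))\eta p\mu_1(1-\mu_1)R>pM$, a contradiction.

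Now take an invertible $X[P,Q]$ of maximal size such that no node meets both $P$ and $Q$. Its size is less than $R$, and possibly zero. By maximality,
\[
X_{\alpha\beta}=X[\alpha,Q]\,X[P,Q]^{-1}X[P,\beta]
\]
whenever $\alpha$ and $\beta$ lie in distinct nodes that meet neither $P$ nor $Q$. The excluded nodes account for at most $2RM$ rows and $2RM$ columns. Hence $X$ is an element of $\DD$ plus a matrix of rank at most $\rho_0$. Subtracting the element of $\DD$ preserves \eqref{rankone} at our fixed point, so we may assume $\rank X\le\rho_0$.

\emph{Step 2: exact equations outside a small set.} For $k=1,2,3$, let
\[
W_k=X\cdot\Omega^{(k)}-\mathbf 1_{\{k=1\}}bb\tp .
\]
This matrix lies in $\LL_k$ and has rank at most $r$. Apply Lemma~\ref{lem:span} to its rows. By (G1), two of the resulting sets $B_t,B_{t'}$ have no edge between them, so $W_k$ vanishes on $B_t\times B_{t'}$. Outside the exceptional set, every row is a combination of the rows in $B_t$, and every column is a combination of the columns in $B_{t'}$. Taking the union of the three exceptional sets, we find $A$ with $|A|\le6sr^2\le\log^3p$ such that $W_1,W_2,W_3$ vanish on $A^c\times A^c$.

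\emph{Step 3: $b$ is supported on $A$.} Write the columns of $X$ outside $A$ as $YZ\tp$, where $Y$ and $Z$ have full column rank $\rho\le\rho_0$. With $Y_k=(\Omega^{(k)}Y)_{-A}$, Step 2 says that
\begin{equation}\label{exact}
Y_kZ\tp+ZY_k\tp=\mathbf 1_{\{k=1\}}\,b_{-A}b_{-A}\tp,\qquad k=1,2,3 .
\end{equation}
Let $Z\tp z=0$. Multiplying \eqref{exact} by $z$ on both sides gives $b_{-A}\tp z=0$. Multiplying on the right only then gives $Y_k\tp z=0$. So the columns of all three $Y_k$ lie in the column space of $Z$, which has dimension $\rho$. By Lemma~\ref{lem:expand}, $\rho=0$, and \eqref{exact} gives $b_{-A}=0$.

Since $A$ is thin and $(bb\tp)^{[k]}\in\TT$, Lemma~\ref{lem:rigid} gives $bb\tp\in\LL_k$ for every $k$. So $b$ does not violate (S), a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $\mu>2$. By (G1), every clique of the common graph has fewer than $2s$ nodes, so Lemma~\ref{lem:rigid} implies (R). Lemmas~\ref{lem:rankone} and \ref{lem:criterion} give linear identifiability. By (G2), any two nodes share at least three neighbors in the common graph, which is therefore $3$-connected. For $K\ge4$, Lemmas~\ref{lem:hellinger}, \ref{lem:regular} and \ref{lem:four} then give identifiability.

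If $\mu<2$, then $\sum_k|\E^{(k)}|/\binom p2$ converges in probability to $K-\mu>K-2$, and Theorem~\ref{thm:obstruction} applies.
\end{proof}

\section{Proving Theorem~\ref{thm:consistent}}

The minimizers of \eqref{score} do not depend on the basis, so we may take the true list of precision matrices to be $\Omega$. The loss at $\Omega$ exceeds its unrestricted minimum by $O_P(1/n)$. Since $n\lambda_n\to\infty$, with probability tending to one no list with more edges than the truth is a minimizer.

Let $\mathcal H$ have at most as many edges as the truth without being a relabeling of it. By linear identifiability, almost every $\Omega$ lies outside $\mathcal M(\mathcal H)$. This set is semialgebraic and has dimension at most $D=\dim\LL+N^2-pM^2$, because block diagonal congruences preserve each $\LL(\mathcal H^{(k)})$. Hence $\overline{\mathcal M(\mathcal H)}\setminus\mathcal M(\mathcal H)$ has dimension less than $D$, and it is invariant under congruence. By (R), the lists congruent to the points of a nonempty open subset of $\LL$ contain a manifold of dimension $D$. So almost every $\Omega$ lies outside the closure of $\mathcal M(\mathcal H)$ as well.

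The loss is convex and converges, uniformly on compact sets, to a function whose unique minimizer is $\Omega$. With probability tending to one, its infimum over $\mathcal M(\mathcal H)$ therefore exceeds its value at $\Omega$ by a fixed positive amount. Since $\lambda_n\to0$, the list $\mathcal H$ is then not a minimizer. There are finitely many lists, which completes the proof. \qed

\end{document}
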